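# Hedonic Games and Treewidth: A Conditional Lower Bound from One Two-Agent Gadget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Additively Separable Hedonic Game (ASHG), the agents are the vertices of a weighted digraph, and each seeks the coalition that receives most of her outgoing weight. Hanaka and Lampis [ESA 2022] proved that, under the ETH, the existence of a Nash stable partition cannot be decided in time $p^{o(p)}N^{O(1)}$ for games with $N$ agents and pathwidth $p$, even when degrees and weights are bounded.

We give a simpler proof, in which the game consists of directed paths and copies of a single two-vertex gadget. The game has maximum degree 3 and arc weights $\pm1$, and it serves unchanged for the variant with connected coalitions. We need only the assumption, implied by the ETH, that CNF-SAT with $n$ variables and clauses of any length has no $2^{o(n)}|\phi|^{O(1)}$ algorithm. Under the same assumption, a short transformation of this game gives the two lower bounds of Hanaka and Lampis in which the degree is a parameter.

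## 1 Introduction

Hedonic games describe how selfish agents split into groups when each agent cares only about the members of her own group [2]. In the additively separable model, preferences are given by a weighted digraph, and an agent values a group by adding up the weights of her arcs into it. A partition is *Nash stable* if nobody gains by moving to another group or by leaving to be alone. The problem **Nash Stability** asks whether such a partition exists. **Connected Nash Stability** also requires every group to be connected in the underlying graph.

Peters [10] began the study of these problems for small treewidth $t$ and maximum degree $\Delta$. Hanaka and Lampis [4] solved Nash Stability with parameter dependence $(\Delta t)^{O(\Delta t)}$. Their main result is that, under the Exponential Time Hypothesis (ETH), dependence $p^{o(p)}$ on the pathwidth $p$ is impossible even for bounded degree and bounded weights. Since $t\le p$, this also excludes $t^{o(t)}$. The purpose of this paper is to prove that result more simply.

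| Excluded running time | In [4], assuming ETH | Here, assuming SAT-ETH |
|---|---|---|
| $p^{o(p)}N^{O(1)}$ (G, C) | $\Delta,W=O(1)$ (Theorem 7, Corollary 8) | $\Delta\le3$, weights $\pm1$ (Theorem 3) |
| $(p\Delta)^{o(p\Delta)}(NW)^{O(1)}$ (G) | Theorem 5 | Corollary 5 |
| $\Delta^{o(\Delta)}(NW)^{O(1)}$ (G) | $p=O(1)$ (Corollary 6) | $p\le3$ (Corollary 5) |

**Table 1.** $N$ is the number of agents and $W$ the largest absolute weight. G and C mark the general and the connected problem. The SAT-ETH, defined in Section 2, follows from the ETH.

**Summary of Results.** Theorem 3 proves the main result of [4] by a direct reduction from satisfiability. As in [4], long paths carry coalitions through the graph, and a block of variables chooses its assignment by joining a "palette" path.

The proof in [4] certifies a clause by finding a block that *has joined a good palette path*. For this it uses consistency gadgets that keep the palette paths apart, in-degree reduction paths, checker vertices, and a long Or gadget. A further reduction handles connected coalitions.

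We check instead that *no bad pair of choices has been made*. Two vertices suffice for this test. Moreover, merging palette paths cannot help to pass it, so nothing has to keep them apart. What must now be ensured is that every choice is actually made, and one extra arc per option does this. The stable partitions that we construct are already connected. The resulting degree bound of 3 is the smallest possible, since graphs of maximum degree 2 have treewidth at most 2, where the algorithm of [4] is polynomial.

The reduction accepts clauses of any length. This matters because two recent preprints [1, 9] announce that the ETH is false, which would make statements conditional on it vacuous. We make no use of those preprints. Our bounds rest on the hardness of general CNF-SAT, which the announced algorithms are not known to affect [6].

The other two bounds of Table 1 come from a separate reduction in [4]. We derive them from the same game as Theorem 3.

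**Related work.** The closest work is [4], and we know of no other proof of its main theorem. Besides the palette and the paths, we take two ideas from it. The first is that arcs of weight $1$ and $-1$ cancel when their heads share a coalition: our gadget is a two-sided version of its palette consistency gadget. The second is its consistency vertex with exponential weights, which we reuse in Section 3.2.

The unstable two-agent game inside our gadget is folklore. Grouping variables into logarithmic blocks is standard for bounds of this form [7], and letting each clause name its witness is a standard way to obtain binary constraints. Lampis and Vasilakis [6] and Molter [8] discuss how to recover ETH-based bounds from weaker hypotheses.

## 2 Preliminaries

An ASHG is a loopless digraph with integer arc weights $w(u,v)$, where absent arcs count as $0$. The *value* of a set $S$ to a vertex $v$ is $\sum_{u\in S}w(v,u)$. The classes of a partition are called *coalitions*, and $u\sim v$ means that $u$ and $v$ share a coalition. A vertex is *stable* if the value to it of its own coalition is nonnegative and at least that of every other coalition. A partition is *Nash stable* if all vertices are stable.

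The stability of $v$ depends only on how $v$ and its out-neighbors are partitioned. We may therefore speak of it as soon as these vertices have been placed. A vertex without out-arcs is always stable.

**Observation 1.** *A vertex with one or two out-arcs, all of weight $1$, is stable if and only if it shares a coalition with an out-neighbor.*

Indeed, the coalitions containing an out-neighbor all have the same positive value, and the others have value $0$.

Degree, connectivity and pathwidth refer to the underlying simple undirected graph. An ordering $v_1,\dots,v_N$ of the vertices has *cutwidth at most $K$* if, for every $j$, at most $K$ arcs have one end on each side of the gap between $v_j$ and $v_{j+1}$. The pathwidth is then at most $K$: let the $j$-th bag consist of $v_j$ and the earlier vertices that have a neighbor in $\{v_j,\dots,v_N\}$.

As in [4], we use the ETH [5] in the form that 3-SAT on $n$ variables has no $2^{o(n)}$ algorithm. The *SAT-ETH* (see [6]) says that satisfiability of an arbitrary CNF formula $\phi$ on $n$ variables cannot be decided in time $2^{o(n)}|\phi|^{O(1)}$. The ETH implies the SAT-ETH, because a 3-CNF formula has $O(n^3)$ distinct clauses. Logarithms are binary.

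## 3 Parameterization by Treewidth and Degree

Section 3.1 contains the whole proof of the main theorem. Section 3.2 is needed only for the bounds in which the degree grows.

### 3.1 The Lower Bound for Bounded Degree

If $z$ likes $z'$ and $z'$ dislikes $z$, and neither cares about anyone else, then no partition is stable. Our gadget offers each of the two a possible way out. Given distinct vertices $u,y,u',y'$, the *gadget on $(u,y,u',y')$* consists of two new vertices $z,z'$ and six arcs:

$$
\begin{aligned}
w(z,u)&=1, & w(z,y)&=-1, & w(z,z')&=1,\\
w(z',u')&=1, & w(z',y')&=-1, & w(z',z)&=-1.
\end{aligned}
$$

**Lemma 2.** *Consider a partition of a vertex set that contains $u,y,u',y'$ but not $z,z'$. It can be extended to $z,z'$ so that both are stable if and only if $u\not\sim y$ or $u'\not\sim y'$. In that case, if its coalitions are connected, they can be kept connected.*

**Proof.** Suppose that $u\sim y$ and $u'\sim y'$. The arcs leaving the gadget then cancel in every coalition. Thus $z$ is stable only if $z\sim z'$, and $z'$ is stable only if $z\not\sim z'$.

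Suppose that $u\not\sim y$, and put $z$ with $u$. Ignoring the arc $zz'$, this coalition has value $1$ to $z$ and every other has value at most $0$. That arc changes the value of just one coalition, by one unit, so $z$ will be stable wherever $z'$ goes. Now put $z'$ in a coalition of maximum value to it, or leave it alone if no value is positive. Both vertices are stable, and each has either joined a neighbor or stayed alone.

We did not use the sign of $w(z,z')$, so the case $u'\not\sim y'$ is symmetric. ∎

**Theorem 3.** *If the SAT-ETH is true, and in particular if the ETH is true, then neither Nash Stability nor Connected Nash Stability can be decided in time $p^{o(p)}N^{O(1)}$ on games with $N$ vertices and pathwidth $p$. This holds even for maximum degree $3$ and arc weights in $\{-1,1\}$.*

**Proof.** Let $\phi$ be a CNF formula with $n\ge2$ variables and $m$ clauses. Let $k$ be the least power of two with $k\log k\ge n$, so that $k\log k=O(n)$ and $k=O(n/\log n)$. After adding dummy variables, split the variables into $k$ blocks of size $\log k$. Number the assignments of each block $1,\dots,k$. A pair $(i,a)\in[k]^2$ *satisfies* a clause if assignment $a$ of block $i$ makes one of its literals true.

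*Construction.* A *row* is a sequence of vertices in which every vertex but the first has an arc of weight $1$ to its predecessor. We use palette rows $P_1,\dots,P_k$, block rows $X_1,\dots,X_k$ and clause rows $C_1,\dots,C_m$. All rows start empty, and they grow by two kinds of steps.

1. **Select$(R,a)$:** append a new vertex $u$ to the row $R$ and a new vertex $y$ to $P_a$. Set $w(u,y)=1$.
2. **Forbid$(j,i,a)$:** append new vertices $u,y,u',y'$ to $C_j,P_i,X_i,P_a$, respectively. Add the gadget on $(u,y,u',y')$.

First, for each $i=1,\dots,k$, perform Select$(X_i,a)$ for $a=1,\dots,k$. Then treat the clauses one at a time. For clause $j$, perform Select$(C_j,a)$ for $a=1,\dots,k$, followed by Forbid$(j,i,a)$ for every pair $(i,a)$ that does not satisfy clause $j$. Call the resulting game $G_\phi$.

Informally, each block row and each clause row uses its first $k$ vertices to pick a palette row. The choice of $X_i$ is an assignment of block $i$, and the choice of $C_j$ is a block that should satisfy clause $j$. The step Forbid$(j,i,a)$ prevents $C_j$ from picking $i$ while $X_i$ picks $a$.

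*Size, degree and width.* The construction takes polynomial time and uses weights $\pm1$. A row vertex has at most two neighbors in its row and one outside it, and a gadget vertex has three neighbors.

Order the vertices by time of creation. Each gap is crossed by at most one arc of each row, and at most one clause row contributes. Any other arc crossing the gap belongs to the step in progress, which has at most six such arcs. The cutwidth, and hence the pathwidth, is at most $2k+7$.

*If $\phi$ is satisfiable, then $G_\phi$ has a connected Nash stable partition.* Fix a satisfying assignment. Let $f(X_i)$ be the number of its restriction to block $i$, and let $f(C_j)$ be a block that supplies a true literal of clause $j$.

Give each palette row its own coalition. For each block or clause row $R$, put the $s$-th vertex of $R$ with $P_{\min(s,f(R))}$. The first $f(R)$ vertices of $R$ are then with their palette neighbors, and the later ones are with their predecessors. So the coalitions are connected, and all row vertices are stable by Observation 1.

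In the gadget of Forbid$(j,i,a)$, having both $u\sim y$ and $u'\sim y'$ would mean $f(C_j)=i$ and $f(X_i)=a$. This is impossible, because $(i,a)$ does not satisfy clause $j$. Hence Lemma 2 lets us place the gadgets one by one, making their vertices stable and keeping the coalitions connected. No arc enters a gadget from outside, so vertices placed earlier remain stable.

*If $G_\phi$ has a Nash stable partition, then $\phi$ is satisfiable.* By Observation 1, each palette row lies within one coalition. Let $R$ be a block or clause row. Each vertex of $R$ is with its predecessor or with a palette vertex, so by induction each is with some palette row. After the $k$-th vertex the predecessor is the only out-neighbor, so all vertices from the $k$-th on share a coalition. Choose any $f(R)$ such that this coalition contains $P_{f(R)}$.

Give each block $i$ the assignment $f(X_i)$. For a clause $j$, let $i=f(C_j)$ and $a=f(X_i)$. If $(i,a)$ did not satisfy clause $j$, the gadget of Forbid$(j,i,a)$ would exist and would have $u\sim y$ and $u'\sim y'$, contradicting Lemma 2. So every clause is satisfied.

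Both problems therefore have answer Yes on $G_\phi$ exactly when $\phi$ is satisfiable. Since $p\le2k+7$, an algorithm as in the statement would decide $\phi$ in time $2^{o(k\log k)}|\phi|^{O(1)}=2^{o(n)}|\phi|^{O(1)}$. ∎

### 3.2 Trading Width for Degree

A consistency vertex of [4] can do the work of many parallel arcs. We apply this idea to an arbitrary ordering of small cutwidth.

**Lemma 4.** *Let $G$ be an ASHG with arc weights $\pm1$ and at most four arcs incident to each vertex, given with an ordering of cutwidth at most $K$. For any integer $d$ with $2\le d\le K$, one can construct in time polynomial in $|G|+K$ an ASHG with*

$$\Delta\le 2d,\qquad W\le 2^d,\qquad p\le 2\lceil K/d\rceil+1$$

*that has a Nash stable partition if and only if $G$ does.*

**Proof.** Let the ordering be $v_1,\dots,v_N$, and place $v_j$ in *layer* $j$. We make two changes.

1. **Subdivision.** Replace each arc $v_iv_j$ by a directed path from $v_i$ to $v_j$ that has one new internal vertex in each layer from $i$ to $j$ inclusive, in that order. Its first arc keeps the old weight, and the others get weight $1$.
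2. **Bundling.** The arcs between two consecutive layers now form a matching of size at most $K$, and their tails have no other out-arcs. Split this matching into at most $\lceil K/d\rceil$ bundles of at most $d$ arcs. Replace the arcs $t_1h_1,\dots,t_rh_r$ of each bundle by a new *consistency vertex* $c$ with
$$w(c,t_s)=2^s,\qquad w(c,h_s)=-2^s,\qquad w(t_s,c)=-1\qquad(1\le s\le r).$$

The bounds on $\Delta$ and $W$ are immediate. Let $Z_j$ be the set of consistency vertices between layers $j$ and $j+1$, with $Z_0=Z_N=\emptyset$. Every edge inside layer $j$ is incident to $v_j$. Thus the bags $Z_{j-1}\cup Z_j\cup\{v_j,x\}$, one for each vertex $x$ of layer $j$ and listed by increasing $j$, form a path decomposition of the required width.

Subdivision preserves the answer. By Observation 1, the internal vertices of the path replacing $v_iv_j$ are all stable exactly when they are all with $v_j$. When this holds for every path, the original vertices value every coalition as before.

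For bundling, take a stable partition of the subdivided game. It has $t_s\sim h_s$ for every bundled arc. Add the consistency vertices as singletons. They value all coalitions at $0$, and each tail avoids the only vertex it dislikes, so the partition is stable.

Conversely, take a stable partition of the final game and a consistency vertex $c$. None of its tails $t_s$ is with $c$, so the coalition of $c$ has value at most $0$ to $c$. By stability, so does every coalition. These values sum to $0$, and hence all are $0$. That is, every coalition $S$ satisfies

$$\sum_{s:\,t_s\in S}2^s=\sum_{s:\,h_s\in S}2^s .$$

Uniqueness of binary expansions gives $t_s\sim h_s$ for all $s$. Deleting the consistency vertices therefore leaves a stable partition of the subdivided game. ∎

**Corollary 5.** *If the SAT-ETH is true, and in particular if the ETH is true, then Nash Stability cannot be decided in time $(p\Delta)^{o(p\Delta)}(NW)^{O(1)}$. Nor can it be decided in time $\Delta^{o(\Delta)}(NW)^{O(1)}$ on games of pathwidth at most $3$.*

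**Proof.** Every vertex of $G_\phi$ is incident to at most four arcs. Apply Lemma 4 with $K=2k+7$ and any $d$ between $2$ and $K$. The resulting game has $p\Delta=O(k)$ and $W\le2^K=2^{o(n)}$. The first running time is thus $2^{o(n)}|\phi|^{O(1)}$, whichever $d$ we choose. For the second claim take $d=K$, which gives $p\le3$ and $\Delta=O(k)$. ∎

**Remark 6.** A bound $h=o(g)$ is *effective* if, given $j$, one can compute a threshold beyond which $h\le g/j$. If FPT $\ne$ W[1], then CNF-SAT has no $2^{o(n)}|\phi|^{O(1)}$ algorithm with an effective little-$o$. This is derived from [3] in [8, Section 3]. Our estimates preserve effectiveness, so Theorem 3 and Corollary 5 also hold under FPT $\ne$ W[1] when their little-$o$ is read as effective.

## 4 Conclusions and Open Problems

Paths and one two-vertex gadget suffice to exclude dependence $p^{o(p)}$ for Nash Stability and Connected Nash Stability under the SAT-ETH, already for maximum degree 3 and weights $\pm1$.

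Bundling does not keep coalitions connected, so it does not answer the question of [4] about the exact dependence on $\Delta$ in the connected problem. It also uses weights exponential in $\Delta$, and one may ask whether polynomial weights suffice for the bound at constant pathwidth. A further question is whether Theorem 3 can be based on the still weaker pathwidth ETH of [6] with an equally short proof.
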